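# Nonlinear Dependent Component Analysis with Cross-Talk and Depth: Identifiability and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Post-nonlinear mixtures of $K$ simplex-valued components are known to be identifiable when each distorted channel is observed separately. This work asks how far that result extends when the channels are remixed by unknown cross-talk or by further nonlinear layers. We show that exact identifiability holds at any depth, for almost all weights and with unknown distortions. The theorem requires analytic distortions with nonvanishing, non-algebraic derivatives, known widths that grow by a factor of at least $(K-1)/(K-2)$, and $K\ge4$ ($K\ge3$ for one layer). We then show that this extension admits no polynomial sample guarantee. For fixed $K$ and a random layer of $M$ exponential channels, well-conditioned cross-talk forces an error of order at least $M^{-1/K}$ up to $\sigma^2\exp(M^{1/(4K)})$ samples at noise level $\sigma$. A similar obstruction holds for exact fits of noiseless samples.**

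***Index Terms*—post-nonlinear mixture, dependent components, cross-talk, deep generative model, identifiability, lower bound**

## I. Introduction

Many unsupervised learning tasks seek latent components from their mixtures. Such a task is well posed only if the model is *identifiable*. General nonlinear mixtures are not, even when the components are independent [1]. A common remedy is the post-nonlinear mixture (PNM) model, in which a linear mixture passes through one scalar distortion per channel [2].

Yang *et al.* [3] and Lyu and Fu [4] showed that PNM distortions can be removed without independence when the components sum to one. Later work added finite-sample bounds [5], [6].

These results rely on the learner knowing which coordinates were distorted. That knowledge is lost if the channels leak into one another after the distortion. It is also unavailable for the hidden layers of a deep generator.

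This work makes two contributions. First, we prove that the conclusion of [4] survives unknown cross-talk and any number of layers, under the conditions listed in the abstract. Any open piece of the data manifold suffices, and the latent distribution plays no other role. Second, we establish limits. Two examples show that the conditions on the distortions and on the weights cannot simply be dropped. A lower bound shows that polynomial finite-sample guarantees fail once cross-talk is allowed, even with a single layer.

## II. Background

### A. Post-Nonlinear Mixtures on the Simplex

Let $\Delta=\{s\in\mathbb R^K: s\ge0,\ \mathbf 1^\top s=1\}$. The model of [3], [4] is

$$x=g(As),\qquad s\in\Delta, \tag{1}$$

where $A\in\mathbb R^{M\times K}$ and $g$ is element-wise, continuous and invertible. The learner seeks an element-wise invertible $f$ with $\mathbf 1^\top f(x)=1$ on all data.

**Theorem 1** [4], [5] *Let $3\le K\le M\le K(K-1)/2$. For almost every $A$, any solution $f$ for which $f\circ g$ is twice differentiable makes $f\circ g$ affine.*

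The upper bound on $M$ is absent from [4]. It appears in [5], which shows that it is necessary for this criterion and can be avoided by grouping channels.

### B. Beyond One Element-Wise Layer: Prior Art

The work in [6] replaces the simplex by a null-space condition, but still observes each channel separately. Both [5] and [6] bound the residual nonlinearity by a term of order $N^{-1/4}$ from $N$ samples.

Results for deeper mixtures use other information. Kivva *et al.* [7] assume piecewise affine generators and Gaussian mixture latents. Nguyen and Fu [8] assume a scattering condition on the Jacobian and select a solution by volume maximization. Fefferman [9] and Vlačić and Bölcskei [10] identify deep networks with a known activation from their input-output map. In our setting the inputs are unobserved, and each unit has its own unknown activation.

## III. Proposed Approach

### A. Proposed Formulation

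Put $d=M_0=K-1$ and $t=(s_1,\dots,s_d)$. Consider

$$y^0=t,\qquad \tau^l=A_ly^{l-1}+b_l,\qquad y^l=g^l(\tau^l),\qquad x=By^L, \tag{2}$$

for $l=1,\dots,L$. Here $A_l\in\mathbb R^{M_l\times M_{l-1}}$, each $g^l$ is element-wise, and the *cross-talk* $B$ is invertible. Model (1) is the case $L=1$, $B=I$. The data set $\mathcal X$ is the image of a nonempty connected open set $\Omega$ of latent values on which (2) is defined. We assume:

- **(A1)** Each $g^l_i$ is real-analytic on an open interval. Its derivative never vanishes and is not an algebraic function.
- **(A2)** $(K-2)M_l\ge(K-1)M_{l-1}$ for all $l$.

Condition (A1) covers the sigmoid, tanh, softplus and exponential, as well as the three distortions simulated in [4]. For $L=1$, (A2) reads $M_1\ge K+1$, with no upper limit.

The learning criterion is:

$$\text{find a model of the form (2), with the same widths, whose range contains }\mathcal X. \tag{3}$$

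Its quantities carry tildes. We require only that each $\tilde A_l$ have full column rank, that $\tilde B$ be invertible, and that each $\tilde g^l_i$ be $C^2$ with nonvanishing derivative on an open interval. Every layer then has a $C^2$ left inverse. Hence $t\mapsto\tilde t$ is well defined and is a local diffeomorphism.

### B. Preliminary Lemmas

For a list $z$ of analytic functions on a connected manifold, let $\operatorname{td}(z)$ be the largest number of algebraically independent entries. It equals the dimension of the complex Zariski closure of the image, and it is unchanged on open subsets.

The first lemma is a Bertini-type statement in the spirit of functional transcendence [11]. It uses the following theorem from [12]: a holomorphic function on a polydisc that is algebraic in each variable separately is algebraic.

**Lemma 1** *Let $z:\Omega\to\mathbb R^p$ be analytic on a ball in $\mathbb R^d$, and let its first $n$ entries $y$ form an immersion. Let $1\le k<d$. For almost all $a_1,\dots,a_k\in\mathbb R^n$, the following holds. If $\varphi$ is analytic and $\varphi(a_1^\top y,\dots,a_k^\top y)$ is algebraic over $\mathbb R(z)$ on some open set, then $\varphi$ is algebraic.*

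*Proof:* Put $D=\operatorname{td}(z)$. We first show that $\operatorname{td}(z)\ge D-1$ on almost every slice $\{a^\top y=c\}$. We work over $\mathbb C$, near a point where $a^\top dy\ne0$.

The polynomials in $z$ of degree at most $e$ that vanish on the slice form the kernel of a matrix of Taylor coefficients. This matrix is holomorphic in $(a,c)$. Call $(a,c)$ *typical* if the matrix attains its largest rank for every $e$. This excludes only countably many proper analytic subsets.

At a typical parameter, each vanishing polynomial extends to a holomorphic family $P_{a,c}$ of vanishing polynomials. The Zariski closures $Z_{a,c}$ of typical slices have a common Hilbert function, and hence a common dimension $\delta$.

Fix a typical $(a_0,c_0)$ and a point $z_0$ of its slice at which $Z_{a_0,c_0}$ is smooth. Choose $p-\delta-1$ families $P^j$ whose gradients at $z_0$, together with that of $a_0^\top y$, are independent. For $a$ near $a_0$, the equations

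$$P^j_{a,\,a^\top y}(z)=0$$

define near $z_0$ a manifold $\Sigma_a$ of dimension $\delta+1$ that contains the local image of $z$. Its sections $a^\top y=c$ are $\delta$-dimensional manifolds defined by polynomials. For typical $(a_0,c)$, the section therefore coincides with $Z_{a_0,c}$ near $z_0$.

Differentiate $P^j_{a,a^\top y}(z)$ any number of times in $a$, and then set $a=a_0$ and $a_0^\top y=c$. The result is a polynomial in $z$ that vanishes on the slice, and so on $Z_{a_0,c}$. Taylor expansion in $a$ gives $Z_{a_0,c}\subset\Sigma_a$ near $z_0$. Typical values of $c$ are dense, so $\Sigma_{a_0}\subset\Sigma_a$. The two manifolds have equal dimension and thus agree near $z_0$.

Since $d\ge2$, we can choose $a$ and a chart of linear coordinates on $\Sigma_{a_0}$ that includes both $a_0^\top y$ and $a^\top y$. When either of these two is fixed, each $z_j$ is algebraic in the remaining coordinates. By [12], each $z_j$ is algebraic in the $\delta+1$ coordinates. Thus $D\le\delta+1$.

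Apply this $k$ times and use Fubini's theorem. For almost all $a_1,\dots,a_k$, the slice through almost every $t$ on which $u=(a_1^\top y,\dots,a_k^\top y)$ is constant has $\operatorname{td}(z)\ge D-k$.

Now suppose $w=\varphi(u)$ is algebraic over $\mathbb R(z)$ but $\varphi$ is not algebraic. Then $(u,w)$ extends, by $D-k-1$ entries of $z$, to a transcendence basis of $\mathbb R(z,w)$. Each $z_j$ satisfies a polynomial equation over this basis whose leading coefficient is nonzero almost everywhere. Since $u$ and $w$ are constant on slices, almost every slice has $\operatorname{td}(z)\le D-k-1$. This is a contradiction. ∎

The next proof adapts a classical argument on closed forms [11], [13].

**Lemma 2** *Let $y:\Omega\to\mathbb R^n$, $n\ge2$, be analytic with algebraically independent entries. For almost all $a_1,\dots,a_M$, the following holds. Suppose the $h_i$ are analytic with algebraic derivatives, and $\sum_ih_i(a_i^\top y(t))$ is constant on an open set. Then every $h_i$ is a polynomial, and $\sum_ih_i(a_i^\top y)$ is constant on $\mathbb R^n$.*

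*Proof:* A nonzero algebraic function cannot vanish on an open piece of $y(\Omega)$. Otherwise the constant term of its minimal polynomial would vanish there too.

Fix a rational point $t_0$. Let $\mathcal E$ be the real vector space of germs at $y(t_0)$ of closed 1-forms that have analytic, algebraic coefficients and pull back to zero under $y$. Choose $\theta_1,\dots,\theta_m\in\mathcal E$ maximally independent over the algebraic functions. Any $\theta\in\mathcal E$ equals $\sum_jf_j\theta_j$ with algebraic $f_j$, and closedness gives $\sum_jdf_j\wedge\theta_j=0$.

Contracting with a tangent vector $v$ of $y(\Omega)$ yields $\sum_jdf_j(v)\theta_j=0$. So each $f_j$ is constant on an open piece of $y(\Omega)$, and hence is constant. Thus $\mathcal E$ is finite-dimensional.

Consequently, all branches of all elements of $\mathcal E$ are regular outside one algebraic hypersurface $\mathcal S(t_0)\subset\mathbb C^n$. Choose the $a_i$ pairwise nonparallel, and not normal to a hyperplane contained in any $\mathcal S(t_0)$. This excludes a null set.

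For a suitable rational $t_0$, the form $\theta=\sum_ih_i'(a_i^\top y)\,a_i^\top dy$ lies in $\mathcal E$. Suppose a branch of $h_i'$ is singular at some $c\in\mathbb C$. On a generic complex line, the point where $a_i^\top y=c$ avoids $\mathcal S(t_0)$ and the singular hyperplanes of the other terms. Solving for $h_i'$ shows that all its branches are regular there, a contradiction.

So each $h_i'$ is entire and algebraic, and hence a polynomial. The last claim follows from the algebraic independence of $y$. ∎

Let $E_{jk}$ be the matrix with a single one in position $(j,k)$.

**Lemma 3** *Let $V\subset\mathbb C^n$ have dimension $d$, and let $d(M-n)\ge M$. For almost every $A\in\mathbb R^{M\times n}$, the following holds. If $\Lambda$ is diagonal, $j\ne k$, and $(\Lambda+\epsilon E_{jk})AV\subset\operatorname{range}A$, then $\epsilon=0$ and $\Lambda$ is scalar.*

*Proof:* Put $m=M-n$. Let $u_i\in\mathbb C^d$ and $\nu_i\in\mathbb C^m$ be the rows of basis matrices of $AV$ and $\ker A^\top$. Both families span, and $\sum_i\nu_iu_i^\top=0$. Conversely, any such families arise from some complex $A$. The inclusion reads

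$$\sum_i\lambda_i\nu_iu_i^\top+\epsilon\,\nu_ju_k^\top=0.$$

We need these $M+1$ matrices to have rank $M$, the largest possible value. This condition is Zariski open. By row permutations, one example for one pair $(j,k)$ suffices.

Note that $d+m\le M\le dm$. Partition an $m\times d$ grid into $M-1$ horizontal segments, with the first row cut into single cells. Take their indicator matrices, together with $-\mathbf 1\mathbf 1^\top$, as the $M$ matrices $\nu_iu_i^\top$. They sum to zero, both families span, and their span has dimension $M-1<dm$. Some $\nu_ju_k^\top$ with $j\ne k$ therefore lies outside that span. ∎

### C. Nonlinearity Removal

**Theorem 2 (Removal at Any Depth)** *Let $K\ge4$, or let $K=3$ and $L=1$. Fix distortions and widths satisfying (A1) and (A2), and fix any biases. For almost all $A_1,\dots,A_L$, every $B$ and every $\Omega$, each solution of (3) has the following properties.*

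1. *After reordering the units of each layer, $\tilde\tau^l_i$ is an affine function of $\tau^l_i$, and $\tilde y^l_i$ is an affine function of $y^l_i$.*
2. *The recovered latent vector $\tilde t$ is an invertible affine function of $t$.*

The idea is that the tangent spaces of the data have a hidden symmetry: their Zariski closure is invariant under rescaling the last layer's channels. This symmetry reveals the channels. Such torus actions on Grassmannians are classical [14].

*Proof:* It suffices to treat each rational ball $\Omega$, since the affine relations agree on overlapping balls.

The tangent space of the $l$th layer is $V_l(t)=R_lA_lV_{l-1}(t)$. Here $V_0=\mathbb C^d$, and $R_l$ is the diagonal matrix of *slopes* $(g^l_i)'(\tau^l_i)$. Let $\mathcal V_l$ be the Zariski closure, in the complex Grassmannian, of the spaces obtained when the $R_k$ are arbitrary invertible diagonal matrices. Define $\tilde{\mathcal V}_l$ in the same way. Both varieties are irreducible, are invariant under invertible diagonal matrices, and have dimension at most

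$$D_l=\sum_{k=1}^l(M_k-1).$$

*Step 1: Choice of weights.* Choose the weights one row at a time. By (A1) and Lemma 1 with $k=1$, the slope and the output of each new unit are each transcendental over all earlier slopes and outputs. So the slopes are algebraically independent, and so are the entries of each $y^l$. In particular, the spaces $V_l(t)$ are Zariski dense in $\mathcal V_l$, even with $t$ restricted to an open subset.

Given the lower layers, almost every $A_l$ also has these properties:

- Any $M_{l-1}$ of its rows are independent.
- Lemma 3 holds for one $V\in\mathcal V_{l-1}$, and hence for a dense open set of such $V$.
- If $l\ge2$, Lemma 2 holds for its rows and $y^{l-1}$.
- If $l\ge2$, Lemma 1 with $k=2$ holds for each pair of rows, where $z$ lists $y^{l-1}$ and all lower slopes. This uses $d\ge3$.

The weights that violate the theorem form a projection of a Borel set, which is Lebesgue measurable. By Fubini's theorem, it is enough to treat weights chosen as above. Below we write $A=A_l$, $M=M_l$ and $n=M_{l-1}$.

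*Step 2: Dimension and symmetries.* Consider the map $(\Lambda,V)\mapsto\Lambda AV$, with $\Lambda$ diagonal modulo scalars and $V\in\mathcal V_{l-1}$. Tangent vectors at $AV$ are linear maps $AV\to\mathbb C^M/AV$. Varying $V$ gives, injectively, maps with values in $\operatorname{range}A/AV$. Varying $\Lambda$ gives restrictions of diagonal matrices.

By Lemma 3, for generic $V$ the differential at $(I,V)$ is injective, and its image contains no $E_{jk}$ with $j\ne k$. Induction gives $\dim\mathcal V_l=D_l$. By diagonal invariance and generic smoothness, this image is the tangent space of $\mathcal V_l$.

The linear symmetry group of $\mathcal V_l$ contains the diagonal matrices. Its Lie algebra is therefore spanned by diagonal matrices and some of the $E_{jk}$. We have just excluded the latter, so the Lie algebra is exactly the diagonal algebra.

*Step 3: Finding the channels.* Suppose $y^l=C\tilde y^l+c$ on the data, with $C$ invertible. This holds for $l=L$. Density gives $\mathcal V_l\subset C\tilde{\mathcal V}_l$, and the dimensions force equality.

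By Step 2, conjugation by $C$ preserves the diagonal algebra. So $C$ is diagonal after reordering the units. Hence $\tilde{\mathcal V}_l=\mathcal V_l$, and $\tilde\tau_i=h_i(\tau_i)$ for $C^2$ functions $h_i$ with $h_i'\ne0$.

*Step 4: For $l\ge2$, the $h_i'$ are locally algebraic.* The map $(\Lambda,\tilde V)\mapsto\Lambda^{-1}\tilde A\tilde V$ is dominant onto $\mathcal V_l$, and its source has dimension at most $D_l$. Its fibers are therefore finite over a dense open set, which can be taken diagonally invariant. Thus, for generic $V\in\mathcal V_{l-1}$, only finitely many $\Lambda$ modulo scalars satisfy

$$\Lambda AV\in\tilde A\tilde{\mathcal V}_{l-1}.$$

The matrix $\operatorname{Diag}(h_i'(\tau_i))$ satisfies this condition at $V=V_{l-1}(t)$. So each ratio $h_i'(\tau_i)/h_k'(\tau_k)$ is algebraic over the field of lower slopes. Being a continuous root of a polynomial with analytic coefficients, it is analytic on a dense open set of $t$. Lemma 1 with $k=2$ shows that $h_i'(u)/h_k'(v)$ is algebraic there. Hence so is each $h_i'$.

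*Step 5: The $h_i$ are affine.* Let $\nu\in\ker\tilde A^\top$ be nonzero with minimal support. That support has at most $n+1$ elements, and on the data

$$\sum_i\nu_ih_i(a_i^\top y+b_i)=\text{const},\qquad y=y^{l-1}, \tag{4}$$

where $a_i^\top$ is the $i$th row of $A$.

For $l=1$, the vector $y$ ranges over an open set. For $l\ge2$, Step 4 and Lemma 2 extend (4) to open subsets of $\mathbb R^n$ around a dense set of data points. In both cases we may differentiate twice, as in [4], to obtain $\sum_i\nu_ih_i''a_ia_i^\top=0$.

Any $n+1$ of the matrices $a_ia_i^\top$ are independent, because any $n$ rows are independent and $n\ge2$. By continuity, $h_i$ is affine whenever $\nu_i\ne0$.

Let $J$ be the union of these supports. The vectors $\nu$ span $\ker\tilde A^\top$. Since the data $y$ affinely span $\mathbb R^n$, multiplication by the slopes $h_i'$ embeds this $(M-n)$-dimensional space into the linear relations among the rows $a_i$, $i\in J$. These relations have dimension $\max(|J|-n,0)$. Thus $|J|=M$, and every $h_i$ is affine.

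Finally, $\tilde A\tilde y^{l-1}=\operatorname{Diag}(h_i')Ay^{l-1}+\text{const}$. Both matrices have full column rank, so $\tilde y^{l-1}$ is an invertible affine function of $y^{l-1}$. This is the hypothesis of Step 3 for layer $l-1$. Descending to layer $0$ completes the proof. ∎

### D. Latent Component Identification

Theorem 2 gives $\tilde s=Ts$ for an invertible $T$, where $\tilde s=(\tilde t,\,1-\mathbf 1^\top\tilde t)$. This is the linear model reached in [4]. Under the usual separability or scattering conditions, a minimum-volume method such as [15] recovers $s$ up to permutation.

## IV. Counterexamples and Lower Bound

### A. Exact Counterexamples

**Example 1 (Algebraic slopes).** Let $g=\log$ and $M\ge K+1$, and let $A$ be a generic positive matrix. Define

$$\tilde s_k=\frac{A_{1k}s_k}{(As)_1},\qquad \tilde A_{1k}=\frac1{A_{1k}},\qquad \tilde A_{ik}=\frac{A_{ik}}{A_{1k}}\quad(i\ge2).$$

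The map $s\mapsto\tilde s$ is a non-affine bijection of $\Delta$. Yet $\tilde y_1=-y_1$ and $\tilde y_i=y_i-y_1$ for $i\ge2$. The cross-talk, or the next layer, absorbs this invertible linear change. Without the non-algebraicity condition, Theorem 2 thus fails on an open set of weights.

**Example 2 (Special weights).** Let $K\ge4$ and $M=K(K-1)/2$. Index the channels by $1\le i\le j\le d$, and let $y_{ij}=e^{t_i+t_j}$. The outer products of the weight rows are independent, which is the rank condition behind Theorem 1. However, $\tilde t_i=e^{t_i}/(eK)$ gives

$$(\tilde t_i+\tilde t_j)^2=(y_{ii}+2y_{ij}+y_{jj})/(eK)^2.$$

So a quadratic layer with the same weights solves (3) with non-affine latent components. That rank condition cannot replace "almost all" in Theorem 2.

### B. Sample Complexity

We now turn to a model that Theorem 2 covers almost surely. For $S=[s_1,\dots,s_N]$ and an estimate $\hat S\in\mathbb R^{K\times N}$, define

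$$\operatorname{err}(\hat S,S)=\min_{T\in\mathbb R^{K\times K}}N^{-1/2}\|T\hat S-S\|_F.$$

This loss forgives every linear ambiguity.

**Theorem 3 (Lower Bound)** *Fix $K\ge3$. Let $A\in\mathbb R^{M\times K}$ have independent entries uniform on $[-1,1]$, and put $y(s)=\exp(As)$. Let the $s_\ell$ be independent and uniform on $\Delta$, and put $N_M=\exp(M^{1/(4K)})$. There is $c=c(K)>0$ such that the following hold as $M\to\infty$.*

1. *With probability $1-o(1)$ over $A$, there is a matrix $B_1$ with $\|B_1-I\|_2\le1/2$ and the following property. Let $x_\ell=By(s_\ell)+\sigma w_\ell$, with independent standard Gaussian $w_\ell$ and $1/c\le N\le\sigma^2N_M$. Every estimator, even one that knows $A$, $B_1$ and $\sigma$, has $\operatorname{err}(\hat S,S)\ge cM^{-1/K}$ with probability at least $2/5$, for $B=I$ or for $B=B_1$.*
2. *Let $x_\ell=y(s_\ell)$ be noiseless and $1/c\le N\le N_M$. With probability at least $9/10-o(1)$ over $A$ and the samples, there is an exact fit $x_\ell=B_1\tilde g(A\tilde s_\ell)$ with $\tilde s_\ell\in\Delta$, $\max_i\|\tilde g_i-\exp\|_{C^4}=o(1)$, and $\operatorname{err}(\tilde S,S)\ge cM^{-1/K}$.*

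*Proof:* Put $r=\lfloor M^{1/(4K)}\rfloor$. Constants $C$ depend only on $K$.

*Step 1: A flow on the simplex.* As in [1], we use a measure-preserving deformation. Let

$$\xi(s)=\big(s_1(s_2-s_3),\ s_2(s_3-s_1),\ s_3(s_1-s_2),\ 0,\dots,0\big).$$

This field is divergence-free, satisfies $\mathbf 1^\top\xi=0$, and is tangent to every facet. Its flow $\phi_\epsilon$ therefore preserves the uniform law on $\Delta$.

The flow can be moved from the latent variable to the weight vector $a$. Define

$$\mathcal D=(a_1-a_2)\partial_1\partial_2+(a_2-a_3)\partial_2\partial_3+(a_3-a_1)\partial_3\partial_1,$$

where $a_k$ now denotes an entry of $a$ and $\partial_k=\partial/\partial a_k$. Then

$$\xi(s)^\top\nabla_s\,e^{a^\top s}=\big(a^\top\xi(s)\big)e^{a^\top s}=\mathcal De^{a^\top s}. \tag{5}$$

*Step 2: Realizing $\mathcal D$ by cross-talk.* Let $\Pi_r$ be the polynomials in $a$ of total degree at most $r$, with the $L^2$ norm of the uniform law on $[-1,1]^K$. The $L^2$ Markov inequality [16] states that $\|p'\|_2\le Cr^2\|p\|_2$ on $[-1,1]$ for degree at most $r$. Hence $\mathcal D$ maps $\Pi_r$ to itself with norm at most $Cr^4$.

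Let $P:\Pi_r\to\mathbb R^M$ evaluate polynomials at the rows of $A$. The orthonormal Legendre basis $(p_j)$ has at most $(r+1)^K$ elements and satisfies $\sum_jp_j^2\le(r+1)^{2K}$. A variance computation gives

$$\mathbb E\,\|M^{-1}P^*P-I\|_F^2\le(r+1)^{3K}/M=o(1).$$

With probability $1-o(1)$, the condition number of $P$ is thus at most $2$. Then $H=P\mathcal DP^\dagger$ satisfies $HP=P\mathcal D$ and $\|H\|_2\le Cr^4$.

Let $p_s(a)=\sum_{k\le r}(a^\top s)^k/k!$. Since $|a^\top s|\le1$ on the cube,

$$|e^{a^\top s}-p_s|\le\frac C{(r+1)!},\qquad |\mathcal De^{a^\top s}-\mathcal Dp_s|\le\frac C{(r-1)!}.$$

By (5), the derivative of $y$ along $\xi$ differs from $Hy$ by at most $C\sqrt M\,r^3/r!$, uniformly on $\Delta$.

Set $\epsilon=c_0r^{-4}$, $\phi=\phi_\epsilon$ and $B_1=e^{\epsilon H}$. For a small constant $c_0=c_0(K)$, we have $\|B_1-I\|_2\le1/2$, and Duhamel's formula gives

$$\sup_{s\in\Delta}\|y(\phi(s))-B_1y(s)\|_2\le\sqrt M/r!. \tag{6}$$

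*Step 3: Separation.* Let $U$ have $N$ independent uniform columns $u_\ell$, and let $U'$ have columns $\phi(u_\ell)$. The functions $s_1,\dots,s_K,\xi_1$ are linearly independent on $\Delta$, and $\phi=\mathrm{id}+\epsilon\xi+O(\epsilon^2)$.

Stack $U$ and the first row of $U'$. By the law of large numbers, once $N$ and $M$ exceed constants, this $(K+1)\times N$ matrix has smallest singular value at least $2c_1\epsilon\sqrt N$ with probability at least $9/10$. Here $c_1=c_1(K)>0$. Any $\hat S$ has rank at most $K$, so on this event

$$\max\{\operatorname{err}(\hat S,U),\ \operatorname{err}(\hat S,U')\}\ge c_1\epsilon\ge cM^{-1/K}\quad\text{for all }\hat S. \tag{7}$$

*Step 4: Part 1.* We use Le Cam's two-point method [17]. Take $S=U$ when $B=B_1$, and $S=U'$ when $B=I$. Both have the required law. By (6), conditionally on $U$, the two Gaussian data laws are within total variation

$$\frac{\sqrt{NM}}{2\sigma\,r!}=o(1).$$

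Here we used $N\le\sigma^2e^{r+1}$ and $M\le(r+1)^{4K}$. By (7), the two failure probabilities sum to at least $9/10-o(1)$. One of them is therefore at least $2/5$.

*Step 5: Part 2.* Take $S=U'$ and $\tilde S=U$, and put $\gamma=(r!)^{-1/5}$. For a row $a$ of $A$ and $\ell\ne\ell'$,

$$\Pr\big(|a^\top(u_\ell-u_{\ell'})|\le\gamma\big)\le\gamma\,\mathbb E\|u_\ell-u_{\ell'}\|_\infty^{-1}\le C\gamma.$$

The expectation is finite because $K\ge3$. Since $MN^2\gamma=o(1)$, with probability $1-o(1)$ the inputs of every channel are $\gamma$-separated.

By (6), the entries of $B_1^{-1}x_\ell-y(u_\ell)$ are at most $2\sqrt M/r!$ in size. Add disjoint smooth bumps of width $\gamma$ to each exponential to match these residuals. The fit is then exact, and each perturbation has $C^4$ norm at most $C\sqrt M\gamma^{-4}/r!=o(1)$. Inequality (7) with $\hat S=U$ gives the claimed error. ∎

In part 1, the unknown cross-talk is the sole cause of this difficulty. If $B$ is known, the Gram estimate in Step 2 shows that $s\mapsto By(s)/\sqrt M$ is uniformly bi-Lipschitz. Nearest-point decoding then recovers each sample with mean error $O(\sigma)$. At $\sigma=1/M$, this is far below $M^{-1/K}$.

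Part 2 concerns guarantees that cover every exact fit of the samples. Under cross-talk, no such guarantee can have the form $\operatorname{poly}(M)N^{-\alpha}$ with a fixed $\alpha>0$, even when four derivatives of the distortions are bounded.

## V. Conclusion

Under (A1) and (A2), the identifiability of simplex-structured PNMs extends, for almost all weights, to unknown cross-talk when $K\ge3$ and to any depth when $K\ge4$. Polynomial sample complexity does not extend, even to one random layer with well-conditioned cross-talk. We have not shown that (A2) is necessary or that the exponent $1/(4K)$ is optimal. Deep models with $K=3$ and the classification of distortions with algebraic slopes remain open.
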